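# One-Sweep Frequency Domain Packet Scheduling with k MIMO Modes: The Power of Randomization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xu, Yang, Ren, Lin and Shen model LTE downlink scheduling by giving each user one non-decreasing submodular profit function per MIMO mode. Their greedy scheduler has approximation ratio 4 for two modes, and its analysis gives $2k$ for $k$ modes. We ask whether a loss linear in $k$ is necessary for a scheduler that sweeps the band once, assigns each resource block (RB) irrevocably before seeing the next, and selects the modes at the end. For deterministic schedulers it is: the best ratio is exactly $k+1$. For randomized schedulers, on instances fixed before the coins are tossed, the best ratio is $(1+o(1))\ln k/\ln\ln k$ as $k\to\infty$. Both ratios are attained with $O(nmk)$ profit evaluations for $n$ users and $m$ RBs, and the lower bounds need no complexity assumption. The randomized lower bound already holds for additive profits. Letting a randomized scheduler choose the order of the RBs improves its ratio by a factor of at most $2+o(1)$. For two modes, we give a polynomial-time randomized sweep with ratio below 2.86.**

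***Index Terms*—Long Term Evolution (LTE), frequency domain packet scheduling (FDPS), MIMO mode selection, online algorithm, competitive ratio, submodular function.**

## I. Introduction

In the LTE downlink, the base station divides the resource blocks (RBs) of each transmission time interval among its users. This task is called Frequency Domain Packet Scheduling (FDPS). Under single-user MIMO, an RB serves at most one user, and all RBs of a user share one mode. The basic modes are transmit diversity and spatial multiplexing. Any other setting common to a user's RBs, such as a wideband precoder or a coding scheme, can be folded into the mode. The number $k$ of modes is therefore a natural parameter.

Xu *et al.* [1] describe many scheduling policies at once through a profit function that is submodular within each mode. Their algorithm runs a greedy method once per mode and returns the best run. It loses a factor 2 to the greedy method and a further factor equal to the number of modes.

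The simplest way to organize a scheduler is a single sweep: inspect an RB, assign it, and move on. With one mode, a greedy sweep has ratio 2. With several modes, the sweep must assign an RB before it knows whether the receiver will end up in a mode that can use it. We ask what this uncertainty costs, and obtain the following answers.

1. The optimal deterministic ratio is exactly $k+1$ (Theorems 1 and 4). For two modes, this gives ratio 3 in time $O(nm)$, compared with ratio 4 in time $O(nm^2)$ in [1].
2. The optimal randomized ratio, on instances fixed in advance, is $(1+o(1))\ln k/\ln\ln k$ (Theorems 2 and 5). This is the main result. Additive and submodular profits have the same leading constant.
3. Choosing the order of the RBs saves a randomized scheduler a factor of at most $2+o(1)$ (Theorems 3 and 5).
4. Randomization already helps for two modes, where a ratio below 2.86 is achievable (Theorem 6).

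The main algorithm has two layers. A deterministic layer offers each RB to many user-mode pairs and keeps accounts as if all of them had received it. A random layer lets each user request occasional runs of consecutive offers in one mode. Requests are rare enough that they seldom collide. They are still frequent enough that some run is likely to be long, and the user then adopts the mode of that run.

Section II reviews earlier work, and Section III defines the problem. Section IV proves the lower bounds. Section V presents the algorithms, Section VI compares the guarantees, and Section VII concludes.

## II. Related Works

Lee *et al.* [2] study mode selection for the additive Proportional-Fair metric and obtain ratio 2. Zhang *et al.* [3] incorporate further LTE constraints and finite queues. Andrews and Zhang [4] introduce the multi-carrier MaxWeight objectives, which the model of [1] also covers. The mode-selection algorithms in [1]–[3] see the entire band.

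In auction terms, our problem is welfare maximization with items arriving online, where each valuation is a maximum of $k$ submodular functions. For $k=1$, the greedy rule has ratio 2 by Fisher *et al.* [5] and Lehmann *et al.* [6]. Kapralov *et al.* [7] prove that no randomized polynomial-time algorithm has a smaller constant ratio unless NP = RP. Running greedy in one randomly chosen common mode gives $2k$. We know of no earlier bound sublinear in $k$ that holds for arbitrarily many users and items.

A maximum of additive functions is called an XOS valuation. Offline, Feige [8] obtains ratio $e/(e-1)$ for these valuations using demand queries. With online items, Deng *et al.* [9] prove a lower bound of $\Omega((m/\log m)^{1/3})$ when the number of additive functions is unrestricted. This is the closest earlier result. Theorem 5 shows that the ratio falls to $O(\log m/\log\log m)$ when each user has $m^{O(1)}$ such functions, each visible to the scheduler. Prophet inequalities for combinatorial auctions [10], [11] concern a different model, in which the buyers arrive online.

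Several of our tools have precedents. Awerbuch *et al.* [12] pick a winner online with probabilities that grow exponentially in a candidate's progress. Our request rule combines that idea with the exponential-weights potential [13]. Krysta and Vöcking [14] first oversell items virtually and then round at random. Two of our lower bounds adapt the halving instances of Azar *et al.* [15] and the independent-block instances of Babaioff *et al.* [16]. The two-mode algorithm uses the multilinear extension [17] and the complementary mode vector from the analysis in [1].

## III. Problem Formalization

### A. System Model

Let $M=\{1,\dots,m\}$ be the RBs, $N=\{1,\dots,n\}$ the users and $L=\{1,\dots,k\}$ the modes. A *pair* is an element $\tau=(i,j)$ of $N\times L$. User $i$ earns $p_\tau(a)=p(a,i,j)$ from the set $a\subseteq M$ in mode $j$. Write

$$p_\tau(c\mid a)=p_\tau(a\cup\{c\})-p_\tau(a).$$

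As in [1], each $p_\tau$ is normalized, non-decreasing and submodular:

$$p_\tau(\emptyset)=0,\qquad p_\tau(c\mid a)\ge p_\tau(c\mid a')\ge0\quad\text{for } a\subseteq a'. \tag{1}$$

A schedule consists of disjoint sets $a_1,\dots,a_n\subseteq M$. Its total profit is

$$\sum_{i\in N}\max_{j\in L}p(a_i,i,j). \tag{2}$$

The maximum of (2) is denoted by $OPT$. We write $[c]=\{1,\dots,c\}$ and $y^+=\max(y,0)$.

### B. One-Sweep FDPS

A *sweep scheduler* visits the RBs in the order $1,\dots,m$. At RB $c$, it may evaluate every $p_\tau$ on subsets of $[c]$. It then irrevocably assigns $c$ to at most one user. After the sweep, each user takes its best mode. The resulting value of (2) is denoted by $ALG$.

The scheduler has *ratio* $\rho$ for $k$ modes if

$$OPT\le\rho\,\mathbb E[ALG]$$

for all $n$, all $m$ and all profits satisfying (1). The expectation is over the scheduler's coins, and the instance does not depend on them.

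## IV. Hardness Results

The bounds in this section allow unlimited computation and advance knowledge of $n$ and $m$. In Theorems 1–3, RBs are grouped into *blocks*, and block $j$ has value only in mode $j$. An RB of block $j$ is *useful* to user $i$ if it has value 1 for the pair $(i,j)$. Otherwise it has value 0 for that pair. Values within a block add up.

### A. Deterministic Schedulers

**Theorem 1:** For every $k\ge1$, every deterministic sweep scheduler has ratio at least $k+1$, even for coverage profits. For additive profits, its ratio is at least $k$.

*Proof:* We build the instance while simulating the scheduler. Take $n\ge k$ users and $k$ blocks of $d=n-k+1$ RBs each. Block $j$ will determine a user $u_j$.

At the start of block $j$, all users except $u_1,\dots,u_{j-1}$ are *candidates*. Each RB is useful to exactly the current candidates. A user who receives an RB stops being a candidate for the rest of the block. There are at least $d$ candidates initially, so one remains when the last RB of the block arrives. Call it $u_j$. The whole block is useful to $u_j$, and the users $u_1,\dots,u_k$ are distinct.

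Each user receives at most one useful RB per block. Hence $ALG\le n$ and $OPT\ge kd$. Letting $n\to\infty$ proves the additive claim.

Now regard each useful RB as covering its own element of weight 1. Append one RB $r_i$ per user $i$, valuable only to the pair $(i,1)$. If $i$ received a useful RB in block 1, then $r_i$ covers the same element as that RB. Otherwise $r_i$ covers a new element.

Each user still earns at most 1, so $ALG\le n$. Giving block $j$ to $u_j$, and $r_i$ to every other user $i$, shows that $OPT\ge kd+n-k$. The quotient of these bounds tends to $k+1$. ∎

### B. Randomized Schedulers

A scheduler of ratio $\rho$ satisfies $\mathbb E[OPT]\le\rho\,\mathbb E[ALG]$ on every distribution of instances. To bound $\mathbb E[ALG]$, we may fix the scheduler's coins. In the next two proofs, $k$ is large and $\omega=\lceil\ln\ln k\rceil$.

**Theorem 2:** Every randomized sweep scheduler has ratio at least $(1-o(1))\ln k/\ln\ln k$, even for additive profits with RB values in $\{0,1\}$.

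*Proof:* Let $n$ be the largest power of two with $\omega n\le k$, and let $d=1+\log_2n$. Use $\omega n$ blocks of $d$ RBs each. The remaining modes have zero profit.

Independently for each block, draw a chain $N=U_1\supset\dots\supset U_d$ in which $U_{t+1}$ is a uniformly random half of $U_t$. The $t$-th RB of the block is useful to exactly the users in $U_t$. The single member of $U_d$ *wins* the block.

A user wins no block with probability $(1-1/n)^{\omega n}\le e^{-\omega}$. Giving each block to its winner yields

$$\mathbb E[OPT]\ge(1-e^{-\omega})\,nd. \tag{3}$$

Let $Z_{ij}$ be the number of useful RBs that user $i$ receives in block $j$. Call the first of them an *opening*. Given the history up to an opening, its receiver belongs to at least $r$ further sets of the chain with probability at most $2^{-r}$. For an integer $s\ge1$, the conditional expectation of $(Z_{ij}-s)^+$ is therefore at most $\sum_{r\ge s}2^{-r}=2^{1-s}$.

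There are at most $\omega nd$ openings, and $\max_jZ_{ij}\le s+\sum_j(Z_{ij}-s)^+$. With $s=\lceil\log_2(\omega d)\rceil$, we get

$$\mathbb E[ALG]\le ns+\omega nd\,2^{1-s}\le n(s+2). \tag{4}$$

Since $d=(1+o(1))\log_2k$ and $s=(1+o(1))\log_2\ln k$, the theorem follows from (3) and (4). ∎

### C. Variations of the Sweep

Suppose that the scheduler may choose the next RB, randomly or adaptively. It still sees profits only on sets of visited RBs.

**Theorem 3:** Every such scheduler has ratio at least $(\frac12-o(1))\ln k/\ln\ln k$, even for additive profits.

*Proof:* Let $d$ be the largest integer with $\omega(\omega d^2)^d\le k$. Then $d=(\frac12+o(1))\ln k/\ln\ln k$. Take $k$ users and $k$ blocks of $d$ RBs each. Make each RB useful to each user independently with probability $\eta=1/(\omega d^2)$. Note that $\eta^d\ge\omega/k$.

To bound $OPT$, let the users in turn take a free block that is entirely useful to them, if one exists. User $i$ faces at least $k-i+1$ free blocks, so it fails with probability at most $(1-\omega/k)^{k-i+1}$. These probabilities sum to at most $k/\omega$. Thus $\mathbb E[OPT]\ge(1-1/\omega)kd$.

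Call an RB a *repeat* if, when visited, it is useful to a user who already holds an RB of the same block. Then $ALG$ is at most $k$ plus the number of repeats. Fewer than $d$ users hold RBs of that block, and the values of the new RB are independent of the history. Each visit is thus a repeat with probability at most $d\eta$. Consequently,

$$\mathbb E[ALG]\le k+kd\cdot d\eta=(1+1/\omega)k,$$

and the ratio is at least $(1-o(1))d$. ∎

*Remark:* Selecting the modes late is essential. If a user's mode must be fixed when it receives its first RB, even the randomized ratio is at least $k$. To see this, take one user, and let RB $t\in[k]$ have value $K^t$ in mode $t$ only. The events "mode $t$ has been fixed by the end of step $t$" are disjoint. One of them, say for $t=T$, has probability at most $1/k$. Set all values after RB $T$ to zero. Then $\mathbb E[ALG]\le(1/k+1/K)\,OPT$, and $K$ can be arbitrarily large.

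## V. Sweep Algorithms

### A. Shadow Sets

Algorithms 1 and 3 maintain a *shadow set* $V_\tau\subseteq M$ for each pair. Shadow sets are used only for accounting and may overlap. Define the *gain* of RB $c$ for the pair $\tau$ by

$$g_\tau(c)=p_\tau(c\mid V_\tau\cap[c-1]).$$

The *price* of $c$ is $\theta_c=\max\{g_\tau(c):c\notin V_\tau\}$, where an empty maximum is zero. Finally, put $D_i=\max_jp_{(i,j)}(V_{(i,j)})$. The next lemma is the usual greedy certificate [5], [6], stated for overlapping sets.

**Lemma 1:** For any shadow sets, any pair $\tau$ and any $a\subseteq M$,

$$p_\tau(a)\ge\sum_{c\in a\cap V_\tau}g_\tau(c), \tag{5}$$

with equality for $a=V_\tau$. Moreover,

$$OPT\le\sum_{i\in N}D_i+\sum_{c\in M}\theta_c. \tag{6}$$

*Proof:* Add the elements of $a\cap V_\tau$ in increasing order. By (1), each element $c$ contributes at least $g_\tau(c)$, and exactly this amount when $a=V_\tau$. Monotonicity then gives (5).

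Suppose that an optimal schedule gives user $i$ the set $a_i^*$ in mode $j$. With $\tau=(i,j)$,

$$p_\tau(a_i^*)\le p_\tau(V_\tau)+\sum_{c\in a_i^*\setminus V_\tau}p_\tau(c\mid V_\tau)\le D_i+\sum_{c\in a_i^*}\theta_c .$$

The sets $a_i^*$ are disjoint, so summing over $i$ proves (6). ∎

### B. An Optimal Deterministic Sweep

> **Algorithm 1** GREEDY-SWEEP
>
> 1. Start with empty shadow sets.
> 2. For $c=1,\dots,m$, find a pair $\tau=(i,j)$ of largest gain $g_\tau(c)$. Add $c$ to $V_\tau$ and assign $c$ to user $i$.
> 3. Give each user its best mode.

**Theorem 4:** Algorithm 1 has ratio $k+1$. For additive profits, it has ratio $k$.

*Proof:* User $i$ holds all of its shadow sets, so $ALG\ge\sum_iD_i$. By the equality case of (5),

$$\sum_c\max_\tau g_\tau(c)=\sum_\tau p_\tau(V_\tau)\le k\sum_iD_i .$$

The left side is at least $\sum_c\theta_c$, so (6) gives ratio $k+1$. For additive profits, the left side is itself at least $OPT$. ∎

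### C. A Request Rule for One User

We first isolate the problem faced by a single user. The user receives a fixed finite sequence of *offers*, one at a time. Each offer has a mode and a gain $g>0$. The user decides immediately whether to *request* it. Let $q$ be the unconditional probability of that request.

The *load* of a mode is the total gain offered in it so far, whether requested or not. Three quantities describe the outcome:

- $D$ is the largest final load.
- $B$ is the expectation of the largest total gain requested in a single mode.
- $C=\sum qg$, summed over all offers, is the expected total gain requested in all modes.

We need $B$ to be large compared with $D$. We also need $C$ to be small, because requests obstruct other users. Set

$$\epsilon=\frac1{\ln\ln k},\qquad b=\epsilon^8\ln k,\qquad H=\frac{\ln k}{(1-3\epsilon)\ln b}. \tag{7}$$

Then $H=(1+o(1))\ln k/\ln\ln k$. For all sufficiently large $k$, we have $\epsilon\ln k\le H\le\ln k$ and

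$$\epsilon\le\tfrac14,\qquad 2\le b\le\epsilon^7H,\qquad \ln b\le\ln H\le1/\epsilon. \tag{8}$$

We assume (8) in this subsection and the next. It implies $\epsilon H\ge\epsilon^2H\ge2$.

The user does not know $D$, so the rule works at many scales. A *width* is a number $w=(1+\epsilon)^s$ with $s\in\mathbb Z$. It is *live* at an offer if all loads, counting that offer, are at most $Hw$. A width that is live at an offer was live at all earlier offers. Each width has a potential $\Phi_w$, initially equal to $k$.

The rule tosses independent coins, indexed by a width $w$, a mode $j$ and an integer $t\ge1$. Consider an offer that raises the load of mode $j$ from $\ell$ to $\ell+g$. The coin $(w,j,t)$ *governs* this offer if $w$ is live at it and the open intervals $(\ell,\ell+g)$ and $(tw,(t+1)w)$ intersect.

> **Algorithm 2** REQUEST (for an offer of gain $g$ in mode $j$, whose load is $\ell$)
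>
> 1. Raise the load of mode $j$ to $\ell+g$.
> 2. For each live width $w$, and each integer $t$ with $\ell<tw\le\ell+g$ in increasing order:
>    - set $\Phi_w\leftarrow\Phi_w+b^t-b^{t-1}$;
>    - toss the coin $\alpha=(w,j,t)$ with heads probability $z_\alpha=\epsilon^5b^t/\Phi_w$.
> 3. Request the offer if some governing coin shows heads.
> 4. Report $q=1-\prod(1-z_\alpha)$, with the product over the governing coins.

Every governing coin has been tossed by Step 3. At all times, $\Phi_w=\sum_jb^{t_j}$, where $t_j\le H$ counts the coins of width $w$ tossed for mode $j$. In particular, $z_\alpha\le1$. The numbers $z_\alpha$ and $q$ depend only on the offers so far, and not on the outcomes of the coins.

**Lemma 2:** For every offer sequence, Algorithm 2 satisfies

$$D\le\frac{HB}{1-\epsilon}\qquad\text{and}\qquad C\le13\epsilon^2HB. \tag{9}$$

*Proof:* We may assume $D>0$.

*Step 1: coin probabilities.* Let $u_\alpha$ be the increase of $\ln\Phi_w$ in the update for the coin $\alpha=(w,j,t)$. Before that update $\Phi_w\ge b^{t-1}$, so $0<u_\alpha\le\ln b$. The update rule gives

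$$z_\alpha=\epsilon^5\,\frac{1-e^{-u_\alpha}}{1-1/b}.$$

The function $1-e^{-u}$ is concave on $[0,\ln b]$ and is at most $u$. Hence

$$\frac{\epsilon^5u_\alpha}{\ln b}\le z_\alpha\le2\epsilon^5u_\alpha. \tag{10}$$

Each potential starts at $k$ and never exceeds $kb^H$. Therefore, for every width $w$,

$$\sum_{\alpha\text{ of width }w}z_\alpha\le2\epsilon^5H\ln b\le2\epsilon^4H. \tag{11}$$

*Step 2: the bound on $D$.* Fix the width with $D/H\le w<(1+\epsilon)D/H$, and consider only its coins. This width is live throughout. Its final potential is at least $b^{t^*}$, where

$$t^*=\lfloor D/w\rfloor\ge(1-\epsilon)H-1 .$$

There are at most $k$ coins with $t=1$. The $s$-th of them adds $b-1$ to a potential that is already at least $k+(s-1)(b-1)$. By telescoping, their values $u_\alpha$ sum to at most $\ln b$. By (7), the coins with $t\ge2$ therefore satisfy

$$\sum u_\alpha\ge(t^*-1)\ln b-\ln k\ge(2\epsilon H-2)\ln b\ge\epsilon H\ln b .$$

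By (10), their heads probabilities sum to at least $\epsilon^6H$.

For each such coin $(w,j,t)$, call its predecessor $(w,j,t-1)$ *complete*. The potential never decreases, so the predecessor's heads probability is at least $1/b$ times that of $(w,j,t)$. Distinct coins have distinct predecessors. The probabilities of the complete coins thus sum to at least $\epsilon^6H/b\ge1/\epsilon$. One of them shows heads with probability at least $1-e^{-1/\epsilon}\ge1-\epsilon$.

The load passes through the entire interval of a complete coin. The offers governed by that coin therefore have total gain at least $w$, all in one mode. It follows that $B\ge(1-\epsilon)w\ge(1-\epsilon)D/H$.

*Step 3: the bound on $C$.* Let $v_\alpha$ be the total gain of the offers governed by $\alpha$. The union bound gives $C\le\sum_\alpha z_\alpha v_\alpha$. A coin of width $w$ governs offers of one mode, and only while $w$ is live. Hence $v_\alpha\le Hw$.

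The widths $w\le D/H^2$ sum to at most $2D/(\epsilon H^2)$. By (11), their contribution to $\sum z_\alpha v_\alpha$ is at most

$$2\epsilon^4H\cdot H\cdot\frac{2D}{\epsilon H^2}=4\epsilon^3D .$$

Widths above $D$ have no coins. The number of widths in $(D/H^2,D]$ is at most $1+2\ln H/\ln(1+\epsilon)\le5/\epsilon^2$. Let $\mathcal A$ be the set of their coins. By (11), $\sum_{\alpha\in\mathcal A}z_\alpha\le10\epsilon^2H$.

Let $Y$ count the heads in $\mathcal A$. If $\alpha$ shows heads, some mode has requested gain at least $v_\alpha$. So the best mode has requested gain at least the average of $v_\alpha$ over these heads. Independence and Jensen's inequality yield

$$B\ge\sum_{\alpha\in\mathcal A}z_\alpha v_\alpha\,\mathbb E\Big[\frac1Y\,\Big|\,\alpha\text{ shows heads}\Big]\ge\frac{\sum_{\alpha\in\mathcal A}z_\alpha v_\alpha}{1+10\epsilon^2H}.$$

Altogether, $C\le(1+10\epsilon^2H)B+4\epsilon^3D$. We have $1\le\epsilon^2H$. Step 2 and $\epsilon\le1/4$ give $4\epsilon^3D\le2\epsilon^2HB$. This proves (9). ∎

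### D. Integrated Solution

Every user now runs its own copy of Algorithm 2, with independent coins.

> **Algorithm 3** LOTTERY-SWEEP
>
> 1. Start with empty shadow sets.
> 2. For $c=1,\dots,m$:
>    - List the pairs of positive gain $g_\tau(c)$ in non-increasing order of gain, breaking ties by index. Set $Q\leftarrow0$.
>    - While $Q<\epsilon$ and the list is nonempty, remove its first pair $\tau=(i,j)$ and add $c$ to $V_\tau$. Make user $i$ an offer of gain $g_\tau(c)$ in mode $j$, and add the reported $q$ to $Q$.
>    - Assign $c$ to the user who requested it first, if there is one.
> 3. Give each user its best mode.

The inner loop does not stop when a request occurs. Its stopping rule uses only the reported probabilities.

**Theorem 5:** For all sufficiently large $k$, Algorithm 3 has ratio at most

$$\frac H{1-\epsilon}\Big(\frac1{1-\epsilon}+13\epsilon\Big)=(1+o(1))\frac{\ln k}{\ln\ln k}.$$

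*Proof:* By induction over the offers, all shadow sets, gains and reported probabilities are determined by the instance. Each user therefore faces a fixed offer sequence, and Lemma 2 applies. By the equality case of (5), the largest final load of user $i$ is the number $D_i$ of Lemma 1. Denote the user's other two quantities by $B_i$ and $C_i$.

We first bound the prices. If $\theta_c>0$, some pair of positive gain was not offered $c$, so the loop ended with $Q\ge\epsilon$. Every offer of $c$ had gain at least $\theta_c$. Thus the sum of $qg$ over these offers is at least $\epsilon\theta_c$. Summing over the RBs gives $\epsilon\sum_c\theta_c\le\sum_iC_i$. By (6) and (9),

$$OPT\le\sum_i\Big(D_i+\frac{C_i}\epsilon\Big)\le H\Big(\frac1{1-\epsilon}+13\epsilon\Big)\sum_iB_i. \tag{12}$$

Next, condition on all coins of user $i$, and fix a mode $j$ of largest requested gain. Suppose that $i$ requests RB $c$ in mode $j$. It receives $c$ unless another user requested $c$ at an earlier offer. The earlier offers of $c$ have total request probability below $\epsilon$, and the conditioning does not affect other users' coins. So $i$ receives $c$ with conditional probability at least $1-\epsilon$.

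By (5), the conditional expected profit of $i$ in mode $j$ is at least $1-\epsilon$ times the gain requested in that mode. Removing the conditioning and summing over the users gives

$$\mathbb E[ALG]\ge(1-\epsilon)\sum_iB_i .$$

Together with (12), this proves the theorem. ∎

### E. Two Modes

For $k=2$, we use fractional shadow sets. Let $V_\tau$ contain each RB $c$ independently with a probability $x_\tau(c)$, chosen during the sweep. In this subsection, the gain is

$$g_\tau(c)=\mathbb E\big[p_\tau(c\mid V_\tau\cap[c-1])\big]. \tag{13}$$

We omit the argument $c$ when it is clear.

> **Algorithm 4** TWO-MODE-SWEEP
>
> 1. Each user independently picks a uniformly random *favored* mode. Let $P$ be the set of favored pairs.
> 2. For $c=1,\dots,m$, set $x_\tau=0$ for the pairs of zero gain.
>    - If at most one pair has positive gain, set $\theta_c=0$. If such a pair exists, set its $x_\tau=1$ and award $c$ to it.
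>    - Otherwise, choose $\theta_c>0$ so that the numbers $x_\tau=(1-\theta_c/g_\tau)^+$ sum to $7/5$. Put $\lambda_\tau=\frac57x_\tau$, $S=\sum_{\tau\in P}\lambda_\tau$ and $\delta=\frac25\min(S,1-S)$. With a fresh draw, award $c$ to one pair with $\lambda_\tau>0$. Its probability is $\lambda_\tau(1+\delta/S)$ if $\tau\in P$, and $\lambda_\tau(1-\delta/(1-S))$ otherwise.
>    - Assign an awarded RB to the user of the chosen pair.
> 3. Give each user its best mode.

The price $\theta_c$ exists by continuity, and the award probabilities in the second case sum to one. The gains, prices and numbers $x_\tau$ do not depend on $P$.

**Theorem 6:** For $k=2$, Algorithm 4 with the exact gains (13) has ratio $343/120$. With sampled gains, it runs in polynomial time and has ratio below $2.86$.

*Proof:* Put $D_i=\max_j\sum_cx_{(i,j)}(c)\,g_{(i,j)}(c)$. Taking expectations in the proof of Lemma 1 gives, for every set $a$,

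$$p_\tau(a)\le\sum_cx_\tau(c)g_\tau(c)+\sum_{c\in a}(1-x_\tau(c))\,g_\tau(c). \tag{14}$$

Since $(1-x_\tau)g_\tau\le\theta_c$, inequality (6) holds with the present $D_i$ and $\theta_c$.

Let $X_\tau(c)$ be the probability, given $P$, that $c$ is awarded to $\tau$. Since $\delta\le\frac25S$, we have $X_\tau\le x_\tau$. Given $P$, the set $A_\tau$ awarded to $\tau$ has independent elements, so it can be coupled to be a subset of $V_\tau$. By (1),

$$\mathbb E[p_\tau(A_\tau)\mid P]=\sum_cX_\tau(c)\,\mathbb E\big[p_\tau(c\mid A_\tau\cap[c-1])\,\big|\,P\big]\ge\sum_cX_\tau(c)g_\tau(c). \tag{15}$$

We apply (15) to two choices of modes.

*Modes attaining $D_i$.* Replacing $P$ by its complement exchanges $S$ with $1-S$ and preserves $\delta$. The two resulting values of $X_\tau$ average to $\lambda_\tau$. Thus $\mathbb E X_\tau\ge\frac57x_\tau$, which also holds when $\theta_c=0$. Hence

$$\mathbb E[ALG]\ge\tfrac57\sum_iD_i. \tag{16}$$

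*Favored modes.* Fix an RB with $\theta_c>0$, and let $s=(\sum_\tau\lambda_\tau^2)^{1/2}$. We have $\mathbb ES=\frac12$ and

$$\operatorname{Var}S=\tfrac14\sum_i(\lambda_{(i,1)}-\lambda_{(i,2)})^2\le s^2/4 .$$

Since $\delta=\frac25(\frac12-|S-\frac12|)$, it follows that $\mathbb E[S+\delta]\ge\frac7{10}-\frac s5$.

For $x_\tau>0$, we have $g_\tau=\theta_c/(1-x_\tau)\ge\theta_c(1+x_\tau)$. Also, $X_\tau\ge\lambda_\tau$ for $\tau\in P$, and $\sum_{\tau\in P}X_\tau=S+\delta$. Therefore

$$\mathbb E\sum_{\tau\in P}X_\tau g_\tau\ge\theta_c\Big(\frac7{10}-\frac s5+\frac7{10}s^2\Big)\ge\frac{24}{35}\,\theta_c ,$$

where the quadratic is smallest at $s=1/7$. Hence

$$\mathbb E[ALG]\ge\tfrac{24}{35}\sum_c\theta_c. \tag{17}$$

Combining (6), (16) and (17) gives ratio $\frac75+\frac{35}{24}=\frac{343}{120}<2.859$. The Appendix treats sampled gains. ∎

### F. Time Complexity of the Algorithms

We count profit evaluations and real arithmetic operations. Algorithms 1 and 3 compute one gain per pair and RB, so they use $O(nmk)$ evaluations. Algorithm 1 also runs in $O(nmk)$ time.

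In Algorithm 2, let $D'$ be the current largest load. Only widths in $[D'/H,D']$ need attention. There are $O(\epsilon^{-2})$ of them, and each has at most $H$ coins per mode. An offer therefore takes $O(\log^2k)$ operations. Including the sorting, Algorithm 3 uses $O(nmk(\log n+\log^2k))$ operations.

## VI. Performance Comparison

Table I collects the bounds, with $W=\ln k/\ln\ln k$. All entries are proved worst-case guarantees. No simulations were performed.

**TABLE I: Ratios of Sweep Schedulers**

| Scheduler | Profits | Lower bound | Upper bound |
|---|---|---|---|
| Deterministic | additive | $k$ | $k$ |
| Deterministic | submodular | $k+1$ | $k+1$ |
| Randomized | additive or submodular | $(1-o(1))W$ | $(1+o(1))W$ |
| Randomized, chooses the order | additive or submodular | $(\frac12-o(1))W$ | $(1+o(1))W$ |

Conditions (8) hold only for extremely large $k$. Algorithm 3 thus settles the growth rate and its leading constant, while Algorithms 1 and 4 apply to the two-mode system of [1]. The optimality statements concern sweep schedulers only. They do not restrict a scheduler that inspects the entire band before assigning any RB.

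## VII. Conclusion

We have determined the cost of the one-mode-per-user constraint when the band is scheduled in a single sweep. A deterministic scheduler must lose a factor $k+1$, and a simple greedy rule attains it. With randomization and late mode selection, the optimal loss on instances fixed in advance falls to $(1+o(1))\ln k/\ln\ln k$. Without either ingredient, the loss is at least $k$. The exact randomized ratio for two modes remains open, as does the leading constant when the scheduler chooses the order of the RBs.

## Appendix: Sampling the Gains in Algorithm 4

Assume that $m$ is known. Replace each gain (13) by the average $\hat g_\tau(c)$ of $R$ fresh samples, drawn independently of $P$ and of the awards. Let

$$\Delta=\sum_{\tau,c}|\hat g_\tau(c)-g_\tau(c)| .$$

Each sample lies in $[0,OPT]$ and is unbiased given the samples for earlier RBs. Hence $\mathbb E\Delta\le2nm\,OPT/\sqrt R$.

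Condition on all samples, and define $D_i$ and $\theta_c$ from the estimates. Each gain has total coefficient at most one in (14) and in (15). So each of (6), (16) and (17) holds up to an additive error $\Delta$. It follows that

$$OPT\le\tfrac{343}{120}\,\mathbb E[ALG]+4\,\mathbb E\Delta .$$

Taking $R$ to be a sufficiently large constant times $n^2m^2$ gives a ratio below $2.86$. ∎
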